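# The Price of Black-Box Proximal Access: Tight Exponents for the Number of Exact Gradient Updates

Claude

*Autonomous unpublished manuscript*

***Abstract*—When data are partitioned by features, an exact gradient requires heavy communication, while a proximal step for a separable penalty is local. We ask how few exact gradients are needed by an algorithm that sees the penalty only through proximal steps. We consider convex losses accessed through a first-order oracle, and arbitrary closed convex penalties with bounded domain. Let $N^*$ be the worst-case number of exact gradients used by the best randomized algorithm designed for the given penalty. For smooth losses, we give one deterministic algorithm that uses at most $(N^*)^2$ exact gradients for every penalty, up to logarithmic factors. Its number of proximal steps does not depend on the dimension. We prove that the exponent 2 cannot be lowered, even with randomization and any number of proximal steps subexponential in the dimension. For Hölder smoothness of order $\nu\in[0,1]$, the optimal exponent is $(3+5\nu)/(1+3\nu)$.**

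***Index Terms*—Feature partitioned data, Inexact update, Proximal oracle, Oracle complexity**

## I. Introduction

In learning with feature partitioned data, no machine can form a gradient of the loss alone. For a linear model with $n$ samples, each exact gradient makes every machine send a vector of length $n$. Zhang, Geng, Xu and Lai [1] therefore proposed to spend many cheap proximal steps in order to save exact gradients. They observed large savings in experiments. However, their worst-case bound is no better than that of the ordinary proximal gradient method, and they left open the cases of zero or unknown strong convexity. How far such an exchange can go was not known.

Keeping separate counts for the two oracles is also the idea behind gradient sliding [2]. In the worst case over all penalties, accelerated methods already use the optimal number of gradients [3], and a related bound holds for a class of feature partitioned algorithms [4]. A particular penalty can be much easier. On the $\ell_1$ ball, the error after $N$ gradients of a smooth loss can be made nearly $N^{-3}$ rather than $N^{-2}$. This was shown in [5] and [6], and for quadratic losses in [7]. For Lipschitz losses on general convex sets, [8] gives upper bounds through sequential fat-shattering, by a strategy computed from complete knowledge of the set. These works are the closest to ours. They do not say whether a single proximal algorithm can obtain whatever gain a penalty offers.

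In this paper, we determine how much of that gain can be guaranteed. We compare algorithms that only call the proximal operator with algorithms tailored to the penalty. For smooth losses and penalties with bounded domain, the worst-case price is a square, up to logarithmic factors. For nonsmooth losses it is a cube. Both statements count oracle calls. They do not count arithmetic, and the lower bound does not cover protocols that exchange raw data.

The main idea of the upper bound is to search near the affine hull of the feasible points found so far. Each failed search produces a point far from that hull, and many such points prove that every tailored algorithm is slow too. For the lower bound, we perturb the isotonic constraint so that proximal calls cannot see its useful directions.

Section II gives the model and the algorithm. Section III states the results and proves the upper bound. Section IV constructs the matching example, and Section V concludes.

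## II. Algorithm

We consider the problem

$$\min_{\beta\in\mathbb R^d}\ \varphi(\beta):=\mathcal L(\beta)+\mathcal R(\beta).\tag{1}$$

Norms are Euclidean, and $C$ denotes absolute constants. A point is *$\epsilon$-optimal* for a function if its value is within $\epsilon$ of the minimum.

**Assumption 1.** *For known $L>0$ and $\nu\in[0,1]$, and all $\beta,h\in\mathbb R^d$,*

$$0\le \mathcal L(\beta+h)-\mathcal L(\beta)-\langle\nabla\mathcal L(\beta),h\rangle\le \tfrac L2\|h\|^{1+\nu}.\tag{2}$$

*When $\nu=0$, $\nabla\mathcal L$ may be a subgradient.*

**Assumption 2.** *The penalty $\mathcal R$ is closed and convex. Its domain contains a known point $\beta_0$ and has diameter at most a known number $D$.*

**Remark 1.** The smoothness assumed in [1] is $\nu=1$. The bound on $\|\beta_0-\beta^*\|$ used there allows one to restrict $\mathcal R$ to a ball. For $\mu$-strongly convex losses, move $\frac\mu2\|\cdot\|^2$ from the loss to the penalty. This gives exactly the class (2) with constant $L-\mu$, and the new proximal operator costs one call to the old one.

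An *exact update* at $y$ returns the tangent $a_y(\beta)=\mathcal L(y)+\langle\nabla\mathcal L(y),\beta-y\rangle$. A *proximal call* returns $\mathrm{prox}_{\mathcal R/\lambda}(x)$ for chosen $x$ and $\lambda>0$, together with the values of $\mathcal R$ at both points. For an affine function $a$, one call thus yields

$$\mathrm{Prox}(a,x,\lambda):=\arg\min_z\Big\{a(z)+\mathcal R(z)+\tfrac\lambda2\|z-x\|^2\Big\}.$$

All algorithms learn about $\mathcal L$ only from exact updates. A *black-box* algorithm learns about $\mathcal R$ only from proximal calls, whereas a *tailored* algorithm knows $\mathcal R$ completely.

Let $N^*=N^*(\mathcal R,L,\nu,\epsilon)$ be the least number of exact updates with which a randomized tailored algorithm finds an $\epsilon$-optimal point of (1), with probability at least $2/3$, for every loss satisfying (2). Put

$$\Lambda=\frac{LD^{1+\nu}}{\epsilon},\qquad \ell=\lceil\log_2\Lambda\rceil,\qquad b=\frac{\nu}{1+\nu},\qquad p=\frac{3+2b}{1+2b}=\frac{3+5\nu}{1+3\nu},$$

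and assume $\Lambda\ge2$. For a gap $\Delta\ge\epsilon$ and an integer $t\ge1$, define

$$\delta_t=\Big(\frac{\Delta\,t^\nu}{8L}\Big)^{1/(1+\nu)}.\tag{3}$$

Then $\delta_t=\delta_1t^b$ and $D/\delta_t\le8\Lambda$.

For a compact convex set $A$ and a margin $\delta>0$, let $\tau=\delta/3$ and

$$f_A(y)=(2\pi\tau^2)^{-d/2}e^{-\mathrm{dist}(y,A)^2/(2\tau^2)},\qquad W(A)=\int f_A .$$

The function $f_A$ is log-concave, and $W$ is a rescaled Wills functional.

**Algorithm 1** Black-Box Proximal Method

1. Set $a=a_{\beta_0}$, $\Delta=LD^{1+\nu}$, $w=\mathrm{Prox}(a,\beta_0,\Delta/D^2)$, $U=(a+\mathcal R)(w)+\Delta/2$ and $T=1$.
2. *(New attempt.)* If $\Delta\le\epsilon$, return $w$. Otherwise set $Z=\emptyset$ and
$$M=\lceil T^p\rceil,\quad \delta=\delta_M,\quad \rho=2^{13}T\delta_T,\quad \lambda=\frac{\Delta}{8\delta^2},\quad v=U-\frac\Delta2 .$$
3. *(New search.)* Let $A$ be the ball of radius $D$ about $\beta_0$ in the affine hull of $\{\beta_0\}\cup Z$. Set $P=\mathbb R^d$, $\mathcal B=\{a\}$ and $q=\lfloor3\ln W(A)+3\rho^2/(2\tau^2)\rfloor+1$.
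4. Let $x$ be the centroid of $f_A$ restricted to $P$. If $\|x-\beta_0\|\ge D+\delta$, set $u=(\beta_0-x)/\|\beta_0-x\|$ and go to Line 8.
5. Make an exact update at $y=w+(x-w)/M$, and set $z=\mathrm{Prox}(a_y,x,\lambda)$.
6. If $(a_y+\mathcal R)(z)+\frac\lambda2\|z-x\|^2\ge v+\Delta/16$, add $a_y$ to $\mathcal B$, set $u=(z-x)/\|z-x\|$ and go to Line 8. If $z=x$, any unit vector serves as $u$.
7. *(Descent.)* Set $w=w+(z-w)/M$. If this is descent number $2M$ of the attempt, set $U=U-\Delta/4$, then $\Delta=3\Delta/4$, and go to Line 2. Otherwise go to Line 5.
8. *(Cut.)* Set $P=P\cap\{\beta:\langle u,\beta-x\rangle\ge0\}$. If this search has made fewer than $q$ cuts, go to Line 4.
9. Run the procedure of Lemma 3 on $\mathcal B$. If it returns a minorant $a'$, set $a=a'$ and $\Delta=3\Delta/4$, and go to Line 2. Otherwise add the returned point to $Z$.
10. If $|Z|\le T\ell$, go to Line 3. Otherwise double $T$ and go to Line 2.

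The algorithm maintains the certificate

$$a\le\mathcal L,\qquad \varphi(w)\le U,\qquad \min(a+\mathcal R)\ge U-\Delta,\tag{4}$$

which shows that $w$ is $\Delta$-optimal. Lines 4–8 either improve $w$ or exclude all points near $A$ from the level set $\{\varphi\le v\}$. Line 9 is the inexact part, since it makes many proximal calls with stored gradients only. The parameter $T$ is a running guess for $N^*$.

The outer loop follows level methods [9], and a choice between descent and a deep cut also drives [5]. The growth of $Z$ resembles greedy reduced basis methods [10].

**Remark 2.** Suppose that $\mathcal R$ is separable across machines, as in [1]. Proximal calls are then local. By symmetry, $x-\beta_0$ lies in the span of the cut normals and of $Z-\beta_0$, with coefficients determined by their Gram matrix. Apart from exact updates, the machines therefore exchange only inner products and function values. The number of these scalars is bounded independently of $n$ and $d$.

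## III. Performance Analysis

**Theorem 1.** *Under Assumptions 1 and 2, let $\bar N=N^*+2$. Algorithm 1 returns an $\epsilon$-optimal point after at most*

$$C\ell^4(\bar N\log\bar N)^p\tag{5}$$

*exact updates. The number of proximal calls is at most $C\Lambda^2$ times (5), and is also bounded by a polynomial in $\Lambda$ alone.*

The algorithm is not given $N^*$, and neither bound involves $d$. The exponent is $p=2$ for smooth losses and $p=3$ for $\nu=0$. The next result shows that it is optimal.

**Theorem 2.** *Fix $L,\nu,\epsilon$ and integers $N\ge2$, $Q\ge1$ and $d\ge CN^3\log(NQ)$. There is a compact convex set $K\subset\mathbb R^d$, containing $\beta_0=0$ and with $\Lambda\le CN^2$, such that the following statements hold for the indicator functions of its rotations.*

*(a) Each of these penalties has a deterministic tailored algorithm that uses at most $CN^{1/p}\log^2N$ exact updates.*

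*(b) Take any randomized black-box algorithm with at most $Q$ proximal calls and fewer than $N$ exact updates. For some rotation and some loss satisfying (2), its output fails to be $\epsilon$-optimal with probability at least $1/2$.*

*For $\nu=1$, (b) also holds with $2L$-smooth, strongly convex losses of condition number $\kappa=\Theta(N^2)$.*

Thus no black-box algorithm with $e^{o(d)}$ proximal calls satisfies (5) with a smaller exponent. In the strongly convex example, tailored algorithms reach the stated accuracy with $O(\kappa^{1/4}\log^2\kappa)$ exact updates. Black-box algorithms with the stated budget need $\Omega(\kappa^{1/2})$.

### A. The three steps of a search

**Lemma 1.** *Let $A$ be any compact convex set and $\rho\ge0$, and define $q$ as in Line 3. Let $x_1,\dots,x_q$ be the successive centroids and $u_1,\dots,u_q$ the unit cut normals. No point $z$ with $\mathrm{dist}(z,A)\le\rho$ satisfies $\langle u_t,z-x_t\rangle\ge\delta$ for all $t$.*

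*Proof.* Every halfspace whose boundary passes through the centroid of a log-concave distribution has probability at least $1/e$ [11]. Hence the final set $P$ satisfies $\int_Pf_A\le(1-1/e)^qW(A)$.

Suppose that such a point $z$ exists. Then $z+S\subset P$, where $S=\{h:|\langle u_t,h\rangle|\le\delta\text{ for all }t\}$. Choose $r$ with $z-r\in A$ and $\|r\|\le\rho$, and let $g$ be the density of $\mathcal N(0,\tau^2I)$. We have $f_A(z+h)\ge g(r+h)$ and

$$\tfrac12\big(g(r+h)+g(r-h)\big)\ge e^{-\rho^2/(2\tau^2)}g(h).$$

By Šidák's inequality [12], the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Since $\delta=3\tau$, this gives $\int_Sg\ge0.99^q$. As $S=-S$, we obtain

$$e^{-\rho^2/(2\tau^2)}\,0.99^q\le(1-1/e)^qW(A).$$

Because $\ln(0.99/(1-1/e))>1/3$, this contradicts the choice of $q$. ∎

A $k$-dimensional ball $A$ of radius $D$ lies in a $k$-dimensional cube of side $2D$. Integrating coordinatewise gives

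$$\ln W(A)\le k\ln(1+D/\tau).\tag{6}$$

The next two lemmas hold for any integer $M\ge1$, with $\delta=\delta_M$.

**Lemma 2.** *Each descent produces a point $w'$ with*

$$\varphi(w')\le(1-1/M)\,\varphi(w)+(v+\Delta/8)/M.\tag{7}$$

*If $z'$ satisfies $(a'+\mathcal R)(z')\le v$ for all $a'\in\mathcal B$, then $\langle u,z'-x\rangle\ge\delta$ for every cut $(x,u)$ of the search.*

*Proof.* Write $\theta=1/M$ and $r=\|z-x\|$. By (3), $L\theta^\nu=\lambda\delta^{1-\nu}$. Since $\|w'-y\|=\theta r$, (2) gives

$$\mathcal L(w')-a_y(w')\le\tfrac{\theta\lambda}2\delta^{1-\nu}r^{1+\nu}\le\tfrac{\theta\lambda}2(r^2+\delta^2)=\theta\Big(\tfrac\lambda2r^2+\tfrac\Delta{16}\Big).$$

By convexity, $(a_y+\mathcal R)(w')\le(1-\theta)\varphi(w)+\theta(a_y+\mathcal R)(z)$. Adding these inequalities and using the failure of the test in Line 6 proves (7).

A cut from Line 4 has margin $\delta$ on all of $\mathrm{dom}\,\mathcal R$. For a cut from Line 6, $\lambda(x-z)$ is a subgradient of $a_y+\mathcal R$ at $z$. Therefore

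$$v\ge(a_y+\mathcal R)(z)+\lambda r^2-\lambda\langle z-x,z'-x\rangle .$$

The test in Line 6 now gives $\langle z-x,z'-x\rangle\ge(\delta^2+r^2)/2$. If $r=0$, no such $z'$ exists. Otherwise, dividing by $r$ proves the claim. ∎

**Lemma 3.** *With at most $J=\lceil648\Lambda^2\ln(q+1)\rceil$ proximal calls and no exact update, one can find either*

- *a convex combination $a'$ of the members of $\mathcal B$ with $\min(a'+\mathcal R)\ge v-\Delta/4$, or*
- *a point $\bar z$ with $(a'+\mathcal R)(\bar z)\le v$ for all $a'\in\mathcal B$.*

*Proof.* By Line 4, every query point is within $2D+\delta/M\le3D$ of each point of $\mathrm{dom}\,\mathcal R$. All members of $\mathcal B$ are convex combinations of tangents. Hence their values at any $z\in\mathrm{dom}\,\mathcal R$ lie in $[\mathcal L(z)-B,\mathcal L(z)]$, where $B=\frac92LD^{1+\nu}$.

Run exponential weights on $\mathcal B$ for $J$ rounds. In round $t$, let $a^{(t)}$ be the weighted average, compute $z_t=\mathrm{Prox}(a^{(t)},\beta_0,\Delta/(4D^2))$, and give each $a'$ the gain $a'(z_t)$. The average regret is at most $B\sqrt{\ln(q+1)/(2J)}\le\Delta/8$ [13, Theorem 2.2].

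The point $z_t$ is $\Delta/8$-optimal for $a^{(t)}+\mathcal R$. So if $(a^{(t)}+\mathcal R)(z_t)\ge v-\Delta/8$ for some $t$, we may return $a^{(t)}$. Otherwise, the regret bound and convexity show that the average $\bar z$ of the points $z_t$ has the second property. ∎

### B. Failed searches give a lower bound

We use local smoothing, in the manner of [14].

**Lemma 4.** *Let $F=\max_iF_i$ be a finite maximum of convex 1-Lipschitz functions. For $s>0$ and $G=Ls^\nu/4$, put*

$$H(x)=G\min_y\Big\{F(y)+\frac{\|x-y\|^2}{2s}\Big\}.$$

*Then $H$ satisfies (2), and $G(F-s/2)\le H\le GF$. Deleting any pieces with $F_i(x)\le F(x)-2s$ changes neither $H(x)$ nor $\nabla H(x)$.*

*Proof.* The Moreau envelope $H$ is convex, $G$-Lipschitz and $(G/s)$-smooth. Its remainder in (2) is therefore at most $2G\|h\|\min\{1,\|h\|/s\}\le\frac L2\|h\|^{1+\nu}$. The bounds on $H$ follow from the Lipschitz property. The minimizer $y$ lies within distance $s$ of $x$, and $\nabla H(x)=G(x-y)/s$. The deletion leaves $F$ unchanged on that ball. ∎

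The next lemma extracts a shattered family from $Z$ and applies a counting argument. Shattering as an obstruction to optimization goes back to Srebro and Sridharan (see [8]), and information arguments for randomized algorithms appear in [15].

**Lemma 5.** *Let $\Delta\ge\epsilon$ and $\rho=2^{13}T\delta_T$, and let $a$ be affine. Suppose that $z_0,\dots,z_{T\ell}$ are $\Delta$-optimal for $a+\mathcal R$, and that each is farther than $\rho$ from the affine hull of its predecessors. Then*

$$N^*\ge\frac{T-1}{\log_2(15T^2)}.$$

*This remains true if the losses are restricted to satisfy (2) with constant $L/2$.*

*Proof.* The $k=T\ell$ vectors $z_j-z_0$ have norm at most $D$ and span a parallelepiped of volume at least $\rho^k$. While one of them is within $\rho/2$ of the span of the others, remove it. If $i$ vectors remain, their volume lies between $2^{k-i}\rho^i$ and $D^i$. Thus $2^k\le(2D/\rho)^i\le2^{\ell i}$, and $i\ge T$.

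Keep $T$ of the remaining vectors, and call them $h_1,\dots,h_T$. There are unit vectors $u_j$ with $\langle u_j,h_l\rangle=0$ for $l\ne j$ and $c_j:=\langle u_j,h_j\rangle\ge\rho/2$. Put

$$\gamma=\frac{\rho}{4T}=2^{11}\delta_T,\qquad Y_j(x)=\langle u_j,x-z_0\rangle-\gamma .$$

Consider the points $z_0+\sum_jt_jh_j$ with $t_j\in\{0,2\gamma/c_j\}$. Since $\sum_jt_j\le1$, they are $\Delta$-optimal for $a+\mathcal R$. On these points, $(Y_1,\dots,Y_T)$ takes every value in $\{\pm\gamma\}^T$.

Let $\eta=\gamma/(2T)$. For $\sigma\in\{\pm1\}^T$ and $\xi\in\{0,\dots,T-1\}^T$, set $F_j=\sigma_jY_j+\xi_j\eta$. Form $H$ as in Lemma 4, with $s=\eta/2$ and with $L/2$ in place of $L$. Take $\mathcal L=a+H$. This defines $(2T)^T$ instances.

One of the points above has $H\le-G\gamma/2$. If the output $\hat\beta$ has $\sigma_jY_j(\hat\beta)\ge0$ for some $j$, then $H(\hat\beta)\ge-G\gamma/8$. Its error is then at least

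$$\frac38G\gamma-\Delta\ge\frac{3L\gamma^{1+\nu}}{256\,T^\nu}-\Delta\ge2\Delta>\epsilon .$$

A successful output therefore determines $\sigma$.

Fix a deterministic algorithm with $Q'$ exact updates. Call piece $j$ *active* at a query $x$ if $F_j(x)>F(x)-\eta$. Encode an instance on which the algorithm succeeds as follows.

- For each query, record $(j,\sigma_j,\xi_j)$ for one maximal piece.
- For each piece that is ever active, record $\sigma_j$ and the first query at which it is active.
- For every other piece, record $\xi_j$.

A decoder can replay the algorithm. At each query $x$, it knows $F(x)$. For a newly active piece, exactly one value of $\xi_j$ puts $F_j(x)$ in $(F(x)-\eta,F(x)]$. The decoder thus knows all active pieces, and computes the answer by Lemma 4. Finally, it reads $\sigma$ from the output.

The encoding is therefore injective, and the fraction of successful instances is at most

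$$(2T^2)^{Q'}\Big(\frac{T+2Q'}{2T}\Big)^T\le(15T^2)^{Q'}\,2^{-T}.$$

A valid randomized algorithm has a seed for which this fraction is at least $1/2$. The bound follows. ∎

### C. Proof of Theorem 1

In Line 1, $w$ is $\Delta/2$-optimal for $a+\mathcal R$, and (2) gives $\varphi(w)\le U$. So (4) holds initially. By (7), descents preserve $\varphi(w)\le U$. After $2M$ descents,

$$\varphi(w)\le v+\Delta/8+3e^{-2}\Delta/8\le U-\Delta/4 .$$

A minorant returned in Line 9 has $\min(a'+\mathcal R)\ge U-3\Delta/4$. Both ways of reducing $\Delta$ thus preserve (4), and the output is $\epsilon$-optimal. At most $C\ell$ attempts end with such a reduction.

By Lemmas 1 and 2, a point added to $Z$ is farther than $\rho$ from $A$. Its projection onto the affine hull of $\{\beta_0\}\cup Z$ lies in $A$, so it is farther than $\rho$ from that hull. Since $a\in\mathcal B$, the point is $\Delta/2$-optimal for $a+\mathcal R$. Hence Lemma 5 applies whenever $T$ is doubled, and

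$$T\le C\bar N\log\bar N\tag{8}$$

throughout. Doubling also requires $\rho<D$, so $T\le\Lambda$.

An attempt makes at most $T\ell+1$ searches. By (3) and (6), each search has

$$q\le C\big(T\ell^2+T^2(T/M)^{2b}\big).$$

The number of descents and cuts in the attempt is therefore at most

$$2M+CT\ell\big(T\ell^2+T^2(T/M)^{2b}\big)\le C\ell^3T^p,$$

where we used $3+2b-2bp=p\ge2$. Every exact update after Line 1 leads to a descent or a cut. The costs of the attempts that double $T$ form a geometric sum, so (8) gives (5).

Each exact update is accompanied by one proximal call, and each completed search adds at most $J\le C\Lambda^2q$ more. Together with $T\le\Lambda$, this proves both bounds on proximal calls. ∎

**Remark 3.** The strong convexity constant need not be known. Let $\nu=1$ and $0\le\mu\le L/2$. Interleave $\ell+1$ copies of the algorithm, one for each $\mu'\in\{0,L/2,\dots,L/2^\ell\}$. Each copy moves $\frac{\mu'}2\|\cdot\|^2$ into the penalty and uses the constant $L$.

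For the largest $\mu'\le\mu$, either $\mu\le2\mu'$ or $\mu\le\epsilon/D^2$. If $c$ minimizes that copy's lower model, every $z\in Z$ satisfies $\frac{\mu-\mu'}2\|z-c\|^2\le\Delta/2$. Adding this quadratic to the model shows that Lemma 5 applies to $\mathcal R+\frac\mu2\|\cdot\|^2$, with loss constant $L/2\le L-\mu$.

Hence, after $C\ell$ times (5) exact updates, the best output obtained so far is $\epsilon$-optimal. Here $N^*$ refers to the $\mu$-strongly convex class. This variant does not provide a stopping rule at that time.

## IV. A Worst-Case Example

In this section, we prove Theorem 2. Take orthonormal vectors $u_1,\dots,u_N\in\mathbb R^d$, and put

$$\alpha=2^{11}\Big(\frac{\epsilon N^\nu}{8L}\Big)^{1/(1+\nu)},\qquad \zeta=\frac1{64N^{3/2}},\qquad z_j=\alpha\sum_{i\le j}u_i,\qquad r_j=(N-j)\alpha\zeta .$$

For $0\le t\le N$, let $K_t$ be the convex hull of the $d$-dimensional balls with centers $z_j$ and radii $r_j$, for $0\le j\le t$. Set $K=K_N$.

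The hull of the centers is the isotonic set $\{\alpha\ge\beta_1\ge\dots\ge\beta_N\ge0\}$ in the basis $(u_i)$. The set $K$ lies in the ball of radius $D_0=\alpha\sqrt N$ about the origin. With $D=2D_0$, we have $2\le\Lambda\le CN^2$.

### A. Tailored algorithm

Let $M=\lceil N^{1/p}\rceil$. Divide $1,\dots,N$ into at most $M$ consecutive blocks of length at most $2N/M$. Let $E$ be spanned by the sums of the $u_i$ over these blocks. Each $z_j$ is within $\alpha\sqrt{2N/M}$ of $E$.

Let $A_1$ be the ball of radius $D_0$ in $E$, and let $A_2$ be the convex hull of the projections of the $z_j$ onto $E^\perp$. Every point of $K$ is within $\rho:=r_0\le\alpha/\sqrt N$ of $A:=A_1+A_2$.

Run Algorithm 1 with these fixed values of $M$, $A$ and $\rho$. By Lemmas 1 and 2, Line 9 cannot return a point. Every attempt therefore reduces $\Delta$ within one search, using at most $2M+q$ exact updates.

It remains to bound $q$. Squared distances add over $E\oplus E^\perp$, so $W(A)=W(A_1)W(A_2)$. In our normalization, McMullen's inequality [16] states that every compact convex set $A'$ satisfies

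$$\ln W(A')\le\tau^{-1}\,\mathbb E\max_{z\in A'}\langle g,z\rangle,\qquad g\sim\mathcal N(0,I).$$

For $A_2$, the expectation is at most $\alpha\sqrt{2N/M}\sqrt{2\ln(N+1)}$. Also, $\Delta>\epsilon$ gives $\alpha/\tau\le C(N/M)^b\le C\sqrt N$. With (6), it follows that

$$q\le CM\log N+C(N/M)^{b+1/2}\sqrt{\log N}\le CM\log N,$$

since $N/M\le M^{p-1}$ and $(p-1)(b+1/2)=1$. There are at most $C\log N$ attempts, which proves (a).

### B. Black-box algorithms

The proof combines two known ideas. A small ball in high dimension can hide a long spike from an oracle [17]. A randomly rotated chain reveals one direction per query [3], [18]. The decreasing radii $r_j$ make the first effect recur at every link of the chain.

Choose the orthonormal frame uniformly at random. Put $\eta=\alpha/(2N)$ and $s=\eta/4$. Let $\mathcal L$ be the function $H$ of Lemma 4 for the pieces

$$F_0(x)=\|x\|-2D_0,\qquad F_i(x)=-\langle u_i,x\rangle-i\eta\quad(1\le i\le N).$$

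Let $\mathcal L_t$ be defined in the same way from $F_0,\dots,F_t$. Write $E_t=\mathrm{span}(u_1,\dots,u_t)$, and let $x^\perp$ be the projection of $x$ onto $E_t^\perp$. Call $x$ *$t$-blind* if

$$|\langle u_i,x\rangle|\le\zeta\|x^\perp\|\qquad\text{for all }i>t.$$

**Lemma 6.** *Let $t<N$ and let $x$ be $t$-blind. The projections of $x$ onto $K$ and $K_t$ coincide. The losses $\mathcal L$ and $\mathcal L_{t+1}$ have the same value and gradient at $x$.*

*Proof.* Let $\pi$ be the projection of $x$ onto $K_t$, and put $h=x-\pi$. The set $K_t$ is invariant under orthogonal maps that fix $E_t$ pointwise. Hence $h^\perp$ is a multiple of $x^\perp$, and $|\langle u_i,h\rangle|\le\zeta\|h\|$ for $i>t$. For $j>t$,

$$\langle h,z_j\rangle+r_j\|h\|\le\langle h,z_t\rangle+\big((j-t)\alpha\zeta+r_j\big)\|h\|=\langle h,z_t\rangle+r_t\|h\|\le\langle h,\pi\rangle .$$

Thus $\langle h,z-\pi\rangle\le0$ for all $z\in K$, which proves the first claim.

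If $\|x\|\le8D_0$, then $|\langle u_i,x\rangle|\le\eta/4$ for $i>t$. So $F_i(x)\le F_{t+1}(x)-2s$ for $i\ge t+2$. If $\|x\|>8D_0$, then $F_0(x)\ge3\|x\|/4$, while $F_i(x)\le\zeta\|x\|\le F_0(x)-2s$ for $i>t$. In both cases, Lemma 4 gives the second claim. ∎

Run the algorithm against simulated oracles. After $t$ exact updates, answer proximal calls using $K_t$, and answer the next exact update using $\mathcal L_{t+1}$. A query or output made at this stage depends only on $u_1,\dots,u_t$ and the random seed.

Conditionally on these, each later $u_i$ is uniform on the unit sphere of $E_t^\perp$. By the spherical cap bound and a union bound, all queries and the output are blind at their stages, except with probability at most

$$2N(Q+N)\,e^{-(d-N)\zeta^2/2}\le\tfrac12 .$$

When they are all blind, Lemma 6 shows that the simulation agrees with the real run. The values of $\mathcal R$ agree as well, because the projection determines membership.

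On this event, the output $\hat\beta$ is $t$-blind for some $t<N$. If $\hat\beta\notin K$, its error is infinite. Otherwise $F_N(\hat\beta)\ge-\alpha/2-\eta/4$, while every piece is at most $-\alpha$ at $z_N\in K$. Therefore

$$\varphi(\hat\beta)-\min\varphi\ge G\Big(\frac\alpha2-\frac\eta4-\frac s2\Big)\ge\frac{G\alpha}4\ge\frac{L\alpha^{1+\nu}}{128N^\nu}\ge2\epsilon .$$

Averaging over the frame proves (b).

For $\nu=1$, add the known term $\frac\mu2\|\beta\|^2$ to the loss, with $\mu=\epsilon/D_0^2\le L$. This changes the error by at most $\epsilon/2$. The condition number is $(L+\mu)/\mu=\Theta(N^2)$, which completes the proof of Theorem 2. ∎

**Remark 4.** Suppose that a method starts at the origin and keeps its queries and output in the span of earlier answers. This covers the inexact update algorithm of [1] and the accelerated proximal gradient method. After $t$ exact updates, its points lie in $E_t$, so the proof works with $\zeta=0$ and a fixed frame. For these methods, the gap already occurs on the plain isotonic constraint.

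## V. Conclusion

We have determined the worst-case exponent lost, in the number of exact gradients, when a convex penalty with bounded domain is available only through proximal calls. Up to logarithmic factors, one deterministic algorithm stays within the power $(3+5\nu)/(1+3\nu)$ of the best tailored algorithm. No algorithm with subexponentially many proximal calls can guarantee a smaller power.

The hard losses used here are general convex functions, and the hard penalty couples the coordinates of a block. We have not determined the optimal exponent for least squares losses or for penalties that are separable coordinate by coordinate.
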